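# Identical Policies in Competitive Mean-Field Teams: A Direct Finite-Population Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a single policy per team is useful only if that policy withstands opponents whose agents behave differently from one another. Jeloka, Guan and Tsiotras state such a guarantee for zero-sum mean-field team games: an optimal identical policy of the finite game is $\mathcal O(1/\sqrt{\underline N})$-optimal against non-identical opponents, where $\underline N$ is the smaller team size. Their argument passes through an infinite-population game and its reachable sets. We give a self-contained proof inside the finite game, consisting of a coupling, a variance bound and the Bellman equation. It keeps the model assumptions and the rate, gives explicit constants, and allows history-dependent opponents. Both the optimal policy and the lower value are understood in the dynamic-programming sense. Two small games show that the statement is false if either convention is dropped.

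## 1 Introduction

When two large teams compete, the number of joint states grows exponentially with the team sizes. The usual remedy is to give all members of a team the same policy and to track only the distribution of their states. An adversary need not accept this restriction, so its cost has to be bounded.

Guan et al. [2024] studied this cost for policies computed in the infinite-population limit. Jeloka et al. [2025, Theorem 3.1] treat policies computed in the finite game, which is the case relevant to training in a simulator. Their proof compares the finite and infinite payoffs of every pair of identical policies and transfers optimality to the limit. It then returns to the finite game through reachable sets. The regularity of the limiting value and the comparison of lower values are taken from Guan et al. [2024].

The limit can be avoided, because **the value of the finite game with identical policies is itself Lipschitz, uniformly in the team sizes**. Replacing the agents' action distributions by their averages moves the next empirical distribution by $\mathcal O(1/\sqrt{\underline N})$. The same value function therefore nearly solves the Bellman equation of the unrestricted game.

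> **Contributions.** (i) We prove the exploitability bound in three elementary steps, with no imported approximation result and no continuity assumption on policies (Theorem 3.1).
>
> (ii) We show that the statement needs its dynamic-programming reading. Read literally, with an arbitrary maximizer or with the lower value taken over memoryless local policies, it is false (Proposition 3).
>
> (iii) We recover each literal feature under a natural condition. The memoryless lower value may be used if the infinite-population game has a value, and any Lipschitz maximizer may be used (Propositions 1 and 2).

*Table 1: Ingredients of the two arguments for the exploitability bound.*

| Argument | Infinite-population game | Reachable sets | Limit theorem for each policy pair | Imported value estimates |
|---|---|---|---|---|
| Jeloka et al. [2025] | yes | yes | yes | yes |
| Appendix A | no | no | no | no |

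**Related Work.** The closest works are the two just discussed (Table 1). Guan et al. [2024] introduced the replacement of a non-identical team by a single local rule, with the error controlled by concentration. Step 2 below is a finite-population form of their idea. Bayraktar and Kara [2026] also average policies, for one team and through the limit. The recursion on empirical distributions comes from Arabneydi and Mahajan [2014]. Subramanian et al. [2023] extend it to several teams, allowing only identical deviations. Propagating Lipschitz bounds through a Bellman equation [Hinderer, 2005] and comparing two transition laws through one value function [Müller, 1997] are classical techniques. Our first counterexample is an instance of concealed correlation against an opponent with bounded recall [Bavly and Neyman, 2014].

## 2 Problem Formulation and Dynamic Programming

The Blue team has $N_1$ agents with finite state and action sets $\mathcal X,\mathcal U$. The Red team has $N_2$ agents with finite sets $\mathcal Y,\mathcal V$. Put $\underline N=\min\{N_1,N_2\}$. A joint state $\mathbf z=(\mathbf x,\mathbf y)$ determines a pair $m=(\mu,\nu)$ of *empirical distributions* (EDs), which record the fraction of each team in each state. Lipschitz constants refer to the metric

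$$d(m,m')=\mathrm d_{\rm TV}(\mu,\mu')+\mathrm d_{\rm TV}(\nu,\nu'),\qquad \mathrm d_{\rm TV}(\mu,\mu')=\tfrac12\|\mu-\mu'\|_1 .$$

**Dynamics and Rewards.** Given the past and the current actions, agents move independently, with kernels $f_t(\cdot\,|\,x,u,m)$ for Blue and $g_t(\cdot\,|\,y,v,m)$ for Red. Blue maximizes and Red minimizes

$$J^{\phi,\psi}(\mathbf z)=\mathbb E^{\phi,\psi}\Big[\sum_{t=0}^T r_t(m_t)\,\Big|\,\mathbf z_0=\mathbf z\Big].$$

**Assumption 1 (Lipschitz Model).** Uniformly in their other arguments, $f_t$, $g_t$ and $r_t$ are Lipschitz in $m$, with constants $L_f$, $L_g$ and $L_r$. Differences of kernels are measured in $\|\cdot\|_1$.

**Information Structure.** A Blue *profile* $a=(a_i)\in\mathcal P(\mathcal U)^{N_1}$ lists one action distribution per agent. Red profiles are denoted by $b$. All actions are drawn independently. A *team policy* chooses a profile at each time as a function of the history. It is *local* if $a_i=\phi_{i,t}(\cdot\,|\,x_i,m)$, and *identical* if, in addition, $\phi_{i,t}$ does not depend on $i$. We write $\Phi^{N_1},\Psi^{N_2}$ for the local policies and $\Phi,\Psi$ for the identical ones.

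At each $(t,m)$, an identical Blue policy specifies a *rule* $\pi=\phi_t(m):\mathcal X\to\mathcal P(\mathcal U)$. Red rules are denoted by $\sigma$. Under a pair of rules, the law of the next ED pair $m^+$ depends on $\mathbf z$ only through $m$.

**Optimization Objective.** On the finite set of possible ED pairs, define $V_T=r_T$ and

$$Q_t(m,\pi,\sigma)=r_t(m)+\mathbb E_m^{\pi,\sigma}V_{t+1}(m^+),\qquad V_t(m)=\max_\pi\min_\sigma Q_t(m,\pi,\sigma).\tag{1}$$

The extrema are attained, by continuity and compactness.

**Definition 1.** A policy $\tilde\phi^*\in\Phi$ is a *subgame-perfect solution* if $\tilde\phi^*_t(m)$ attains the maximum in (1) at every $(t,m)$.

These are precisely the policies that solve $\max_{\phi\in\Phi}\min_{\psi\in\Psi}J^{\phi,\psi}$ from every starting time and state. Indeed, against a fixed $\phi\in\Phi$, an identical Red team faces a Markov decision problem with value

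$$V^\phi_T=r_T,\qquad V_t^\phi(m)=r_t(m)+\min_\sigma\mathbb E_m^{\phi_t(m),\sigma}V^\phi_{t+1}(m^+).\tag{2}$$

Backward induction gives $V^\phi\le V$, with equality everywhere exactly when $\phi$ satisfies Definition 1.

The *lower value* of the unrestricted game is $\underline J^{N*}=\underline J_0$, where both teams optimize over all profiles:

$$\underline J_T(\mathbf z)=r_T(m),\qquad \underline J_t(\mathbf z)=r_t(m)+\max_a\min_b\mathbb E_{\mathbf z}^{a,b}\,\underline J_{t+1}(\mathbf z^+).\tag{3}$$

Jeloka et al. [2025, Appendix G] also optimize non-identical policies stage by stage at each joint state. Their displayed definition of the lower value, however, is

$$\underline J_{\rm loc}(\mathbf z)=\max_{\phi\in\Phi^{N_1}}\min_{\psi\in\Psi^{N_2}}J^{\phi,\psi}(\mathbf z).\tag{4}$$

The two quantities can differ by a constant, and we treat both.

## 3 Exploitability of Identical Team Policies

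Set

$$\kappa=1+\frac{L_f+L_g}{2},\qquad L_t=L_r\sum_{k=0}^{T-t}\kappa^k,\qquad \delta=\sqrt{\frac{|\mathcal X|}{2N_1}}+\sqrt{\frac{|\mathcal Y|}{2N_2}},\qquad \epsilon_N=\delta\sum_{t=1}^T L_t .$$

The constants $L_t$ do not depend on the team sizes, so $\epsilon_N=\mathcal O(1/\sqrt{\underline N})$.

**Theorem 3.1.** *Under Assumption 1, let $\tilde\phi^*$ be a subgame-perfect solution. For every joint state $\mathbf z$ and every Red team policy $\psi$,*

$$J^{\tilde\phi^*,\psi}(\mathbf z)\ \ge\ V_0(m)-\epsilon_N\ \ge\ \underline J^{N*}(\mathbf z)-2\epsilon_N.\tag{5}$$

*In particular, $\min_{\psi\in\Psi^{N_2}}J^{\tilde\phi^*,\psi}(\mathbf z)\ge\underline J^{N*}(\mathbf z)-\mathcal O(1/\sqrt{\underline N})$.*

The proof is in Appendix A. The policy $\tilde\phi^*$ may be discontinuous in $m$, and Red may observe every agent and remember the whole play.

### 3.1 Guarantees for the Local Value and for Other Maximizers

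Let $\Delta(m)$ be the upper value minus the lower value of the infinite-population game, whose definition is recalled in Appendix B. This gap controls the passage from (3) to (4).

**Proposition 1.** *In the setting of Theorem 3.1,*

$$J^{\tilde\phi^*,\psi}(\mathbf z)\ge\underline J_{\rm loc}(\mathbf z)-\Delta(m)-4\epsilon_N .$$

Thus the $\mathcal O(1/\sqrt{\underline N})$ bound holds with benchmark (4) whenever the infinite-population game has a value.

A trained policy may be nearly optimal at only one initial state. This suffices if the policy is Lipschitz.

**Proposition 2.** *Under Assumption 1, suppose that $\phi\in\Phi$ satisfies $\|\phi_t(\cdot|x,m)-\phi_t(\cdot|x,m')\|_1\le L_\phi\, d(m,m')$ for all arguments. Suppose also that $\min_{\psi\in\Psi}J^{\phi,\psi}(\mathbf z)\ge V_0(m)-\eta$ at a given $\mathbf z$. Then, for every Red team policy $\psi$,*

$$J^{\phi,\psi}(\mathbf z)\ge\underline J^{N*}(\mathbf z)-\eta-\epsilon_N-\epsilon_N',$$

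*where $\epsilon'_N$ is $\epsilon_N$ with $L_f$ replaced by $L_f+L_\phi$.*

## 4 Counterexamples to the Literal Statement

Neither convention in Theorem 3.1 can be removed.

**Proposition 3.** *There are two games satisfying Assumption 1, with models independent of $n$, such that the following hold for all even $N_1=N_2=n\ge4$ and all initial states.*

*(a) In the first game, $\underline J_{\rm loc}\ge\frac12$, but every $\phi\in\Phi$ has $\min_{\psi\in\Psi}J^{\phi,\psi}\le1/\sqrt{2n}$.*

*(b) In the second game, $\underline J^{N*}=\underline J_{\rm loc}=1$. Some $\phi\in\Phi$ solves $\max_\Phi\min_\Psi J$ from every state at time $0$, yet $\min_{\psi\in\Psi^{N_2}}J^{\phi,\psi}\le\frac12$.*

**Concealed Correlation.** In (a), non-identical Blue agents store a random bit in the assignment of agents to states. Each of them can read it, but the ED does not reveal it. This game has $\Delta=\frac12$, so the coefficient of $\Delta$ in Proposition 1 is optimal.

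**Rarely Visited States.** In (b), Blue plays badly at a single ED. Identical opponents reach it too rarely to profit, while non-identical opponents reach it surely. The same game shows that the fixed-policy limit lemma of Jeloka et al. [2025, Appendix E, Lemma 4] fails for discontinuous policies.

## 5 Conclusion

The exploitability bound follows from the uniform Lipschitz continuity of one finite-population value function. The argument needs no limit and covers every subgame-perfect solution. With the memoryless lower value as benchmark, the bound acquires the gap between the upper and lower infinite-population values, and this term cannot be removed in general.

## References

J. Arabneydi and A. Mahajan. Team optimal control of coupled subsystems with mean-field sharing. *IEEE Conference on Decision and Control*, 2014.

G. Bavly and A. Neyman. Online concealed correlation and bounded rationality. *Games and Economic Behavior*, 88:71–89, 2014.

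E. Bayraktar and A. D. Kara. Mean-field control with a common hidden state under decentralized observations. arXiv:2606.19639, 2026.

Y. Guan, M. Afshari and P. Tsiotras. Zero-sum games between mean-field teams: Reachability-based analysis under mean-field sharing. *AAAI Conference on Artificial Intelligence*, 2024. Extended version: arXiv:2303.12243.

K. Hinderer. Lipschitz continuity of value functions in Markovian decision processes. *Mathematical Methods of Operations Research*, 62:3–22, 2005.

B. Jeloka, Y. Guan and P. Tsiotras. Learning large-scale competitive team behaviors with mean-field interactions. arXiv:2504.21164, 2025.

A. Müller. How does the value function of a Markov decision process depend on the transition probabilities? *Mathematics of Operations Research*, 22:872–885, 1997.

J. Subramanian, A. Kumar and A. Mahajan. Mean-field games among teams. arXiv:2310.12282, 2023.

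## A Proof of Theorem 3.1

*Sketch of Proof.* A coupling shows that $V_t$ is Lipschitz. Hence averaging a profile barely changes the expected value of $V_{t+1}$. Summing this error over time gives both inequalities in (5).

*Proof.*

**Step 1: $V_t$ is $L_t$-Lipschitz.** This holds at $t=T$. Assume it at $t+1$, and fix ED pairs $m,m'$ and rules $\pi,\sigma$. Run one copy of the system from $m$ and one from $m'$, both under these rules. Label the agents so that the copies agree as often as possible. The fractions of Blue and Red agents whose states differ are then $\mathrm d_{\rm TV}(\mu,\mu')$ and $\mathrm d_{\rm TV}(\nu,\nu')$.

Couple each agent's two next states so that they differ with probability equal to the total variation distance of their laws. Do this independently across agents. For an agent whose current states agree, Assumption 1 bounds this probability by $\frac12L_f\,d(m,m')$ for Blue and by $\frac12L_g\,d(m,m')$ for Red. The total variation distance of two EDs is at most the fraction of agents that differ, so

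$$\mathbb E\,d(m^+,m'^+)\le\kappa\,d(m,m').$$

Hence $Q_t(\cdot,\pi,\sigma)$ is Lipschitz with constant $L_r+\kappa L_{t+1}=L_t$. Minima and maxima over the fixed sets of rules preserve this constant, which proves the claim.

**Step 2: Averaging a profile.** Fix $\mathbf z$ and profiles $a,b$. Let $\bar a$ be the rule that assigns to $x$ the average of the $a_i$ with $x_i=x$, and define $\bar b$ likewise. Values at unoccupied states play no role. We claim that

$$\big|\,r_t(m)+\mathbb E_{\mathbf z}^{a,b}V_{t+1}(m^+)-Q_t(m,\bar a,\bar b)\,\big|\le L_{t+1}\delta.\tag{A.1}$$

Draw $m^+$ under $(a,b)$ and, independently, $\bar m^+$ under $(\bar a,\bar b)$. Their Blue components have the same mean,

$$p=\sum_{x,u}\mu(x)\,\bar a(u|x)\,f_t(\cdot\,|\,x,u,m).$$

Each of $\mu^+(x)$ and $\bar\mu^+(x)$ is an average of $N_1$ independent indicators, so its variance is at most $p(x)/N_1$. Applying Cauchy–Schwarz twice gives

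$$\mathbb E\,\mathrm d_{\rm TV}(\mu^+,\bar\mu^+)\le\frac12\sum_x\sqrt{\frac{2p(x)}{N_1}}\le\sqrt{\frac{|\mathcal X|}{2N_1}} .$$

Adding the corresponding bound for Red yields $\mathbb E\,d(m^+,\bar m^+)\le\delta$. Now (A.1) follows from Step 1.

**Step 3: Summing over time.** Let Blue use $\tilde\phi^*$. Given the history at time $t$, Red uses some profile $b$. By (A.1) and Definition 1,

$$r_t(m_t)+\mathbb E[V_{t+1}(m_{t+1})\mid\text{history}]\ \ge\ Q_t(m_t,\tilde\phi^*_t(m_t),\bar b)-L_{t+1}\delta\ \ge\ V_t(m_t)-L_{t+1}\delta .$$

Take expectations and sum over $t<T$. The sum telescopes, and $V_T=r_T$, so we obtain the first inequality in (5).

For the second, put $e_t=\delta\sum_{s=t+1}^TL_s$. We show that $\underline J_t(\mathbf z)\le V_t(m)+e_t$ for all $\mathbf z$. This holds at $t=T$; assume it at $t+1$. Given a Blue profile $a$, let $\sigma$ minimize $Q_t(m,\bar a,\cdot)$, and let Red reply with $b_j=\sigma(\cdot|y_j)$. By the induction hypothesis and (A.1),

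$$r_t(m)+\mathbb E_{\mathbf z}^{a,b}\,\underline J_{t+1}(\mathbf z^+)\ \le\ Q_t(m,\bar a,\sigma)+L_{t+1}\delta+e_{t+1}\ \le\ V_t(m)+e_t .$$

Since $a$ was arbitrary, the induction is complete. Finally, $e_0=\epsilon_N$. ∎

## B Proof of Proposition 1

For any pair of distributions $m=(\mu,\nu)$, put

$$F_t(m,\pi,\sigma)=\Big(\sum_{x,u}\mu(x)\pi(u|x)f_t(\cdot|x,u,m),\ \sum_{y,v}\nu(y)\sigma(v|y)g_t(\cdot|y,v,m)\Big).$$

The infinite-population lower value is defined by $W_T=r_T$ and

$$W_t(m)=r_t(m)+\max_\pi\min_\sigma W_{t+1}(F_t(m,\pi,\sigma)).$$

Define $\overline W$ and $\overline V$ like $W$ and $V$, with $\min_\sigma\max_\pi$ in place of $\max_\pi\min_\sigma$. Then $\Delta=\overline W_0-W_0$.

*Proof.*

**Step 1.** A fixed Markov kernel does not increase total variation. Together with Assumption 1, this makes $F_t(\cdot,\pi,\sigma)$ $\kappa$-Lipschitz. By backward induction, $W_t$ and $\overline W_t$ are $L_t$-Lipschitz.

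In the finite game, $F_t(m,\pi,\sigma)$ is the mean of $m^+$. The variance bound of Appendix A therefore gives $\mathbb E\,d(m^+,F_t(m,\pi,\sigma))\le\delta$. Taking suprema over ED pairs, we get

$$\|V_t-W_t\|_\infty\le\|V_{t+1}-W_{t+1}\|_\infty+L_{t+1}\delta .$$

Thus $|V_0-W_0|\le\epsilon_N$, and likewise $|\overline V_0-\overline W_0|\le\epsilon_N$.

**Step 2.** Apply the first inequality in (5) with the teams exchanged and rewards $-r_t$. It provides an identical Red policy that holds every Blue team policy to at most $\overline V_0+\epsilon_N$. Identical policies are local, so

$$\underline J_{\rm loc}\le\overline V_0+\epsilon_N\le W_0+\Delta+2\epsilon_N\le V_0+\Delta+3\epsilon_N .$$

Combining this with $J^{\tilde\phi^*,\psi}\ge V_0-\epsilon_N$ finishes the proof. ∎

## C Proof of Proposition 2

*Proof.* Repeat Step 1 of Appendix A for the function $V^\phi$ in (2). The two copies now use the Blue rules $\phi_t(m)$ and $\phi_t(m')$. A Blue agent whose current states agree has next-state laws within total variation $\frac12(L_f+L_\phi)\,d(m,m')$. Thus $V^\phi_t$ satisfies the same Lipschitz bound, with $L_f+L_\phi$ in place of $L_f$.

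Step 2 and the telescoping sum in Step 3 now apply to $V^\phi$ and give $J^{\phi,\psi}(\mathbf z)\ge V_0^\phi(m)-\epsilon'_N$. By hypothesis and (5),

$$V_0^\phi(m)\ge V_0(m)-\eta\ge\underline J^{N*}(\mathbf z)-\eta-\epsilon_N .\qquad ∎$$

## D Proof of Proposition 3

*Proof.* In both games, all state and action sets are $\{0,1\}$. An agent's next state equals its action, except that the transitions at $t=0$ and $t=1$ send every Red agent to state $0$. The kernels do not depend on $m$. The rewards specified below are $1$-Lipschitz, and all other rewards are zero.

**(a)** Let $T=3$ and $r_3=|\mu(1)-\nu(1)|$. Consider the following local Blue policy.

- At $t=0$, agent $1$ plays a fair random bit $c$, and the others play $0$.
- At $t=1$, every agent reads $c=n\mu_1(1)$. Agents $i\le n/2$ play $c$, and the others play $1-c$.
- At $t=2$, agents $i\le n/2$ play $x_i$, and the others play $1-x_i$.

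Then $\mu_2=(\frac12,\frac12)$ for both values of $c$, and $\mu_3(1)=c$. At time $2$ all Red agents are in state $0$, so their observations do not depend on $c$. Under any local Red policy, $\nu_3$ is therefore independent of $c$. The payoff is $\mathbb E|c-\nu_3(1)|=\frac12$, and hence $\underline J_{\rm loc}\ge\frac12$.

Now let $\phi\in\Phi$. At time $2$, let each Red agent play $1$ with probability $\sum_x\mu_2(x)\phi_2(1|x,m_2)$. This is an identical policy. Given $m_2$, the variables $\mu_3(1)$ and $\nu_3(1)$ are independent, have equal means, and have variances at most $1/(4n)$. The payoff is thus at most $1/\sqrt{2n}$.

In this game, $W_0=\max_p\min_q|p-q|=0$ and $\overline W_0=\min_q\max_p|p-q|=\frac12$, with $p,q\in[0,1]$. So $\Delta=\frac12$.

**(b)** Let $T=4$, $r_3=\nu(1)$ and $r_4=\mu(1)$. Blue secures at least $1$ by always playing $1$, and Red concedes at most $1$ by always playing $0$. Hence $V_0=\underline J^{N*}=\underline J_{\rm loc}=1$.

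Let $\phi$ always play $1$, except that it plays $0$ at $t=3$ if $\nu_3(1)=\frac12$. From any initial state, all Blue agents are in state $1$ at time $2$ and all Red agents are in state $0$. An identical Red policy therefore makes $n\nu_3(1)$ binomial with some success probability $q$. The payoff is $1+q-P$, where

$$P=\mathbb P\big(\nu_3(1)=\tfrac12\big)=\binom{n}{n/2}2^{-n}\big(4q(1-q)\big)^{n/2}\le\frac38\big(4q(1-q)\big)^2\le\frac89\,q .$$

Here we used $n\ge4$ and $q(1-q)^2\le\frac4{27}$. The payoff is at least $1$, so $\phi$ solves $\max_\Phi\min_\Psi J$ from every initial state. However, a local Red policy can send exactly the agents $j\le n/2$ to state $1$ at time $3$. The payoff is then $\frac12$.

Finally, for $q=\frac12$ the finite-population payoff is at least $\frac98$, while the infinite-population payoff of the same policy pair is $\frac12$. This is the failure of the fixed-policy limit noted in Section 4. ∎
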